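# On the Undecidability of Stable Base Loci and of the S-Lemma with One Multiplier

Claude

*Autonomous unpublished manuscript*

Multipliers in the S-lemma lead to polynomials bounded on semialgebraic sets, and from there to sections of the multiples of a divisor. We show that Diophantine equations can be encoded at each of these levels. From an integer polynomial $P$ we construct a nef and big divisor $L$ on a smooth projective rational variety over $\mathbf Q$ such that $h^0(mL)$ is a polynomial in $m$ plus the number of nonnegative integer zeros of $P$ with coordinate sum less than $m$. A marked point is a base point of $|mL|$ exactly when that number is zero. Hence, in a fixed sufficiently large dimension, no algorithm computes stable base loci. In a fixed sufficiently large number of variables, it is also undecidable whether the polynomials bounded on $\{g\ge0\}$ separate two given points, and whether $f-hg$ is nonnegative for some nonnegative polynomial $h$. The latter holds even when $g$ is regular and $f>0$ on $\{g\ge0\}$.

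*Key words:* S-lemma, bounded polynomials, stable base locus, Riemann–Roch problem, undecidability

## 1. Introduction

Let $f$ and $g$ be real polynomials. An S-lemma compares the following two statements.

**Statement 1** *We have $f\ge0$ at every real point where $g\ge0$.*

**Statement 2** *There is a polynomial $h$ such that $h\ge0$ and $f-hg\ge0$ everywhere.*

The second implies the first. Yakubovich [22] proved the converse, with $h$ constant, for quadratic $f$ and $g$ when $g$ takes a positive value. In higher degree the converse fails; Jukic [10] gives an example with $f$ quartic and $g$ quadratic. He, Wong and Zhang [9] recover an equivalence in one variable, for $g$ without multiple roots, by placing a multiplier on $f$ as well.

**Statement 3** *There are nonnegative polynomials $h_1\not\equiv0$ and $h_2$ such that $h_1f-h_2g\ge0$ everywhere.*

They also bound the degrees of $h_1$ and $h_2$. In any number of variables, Statement 3 holds if $f>0$ on the nonempty set $\{g\ge0\}$. Indeed, the Positivstellensatz [20] gives $qf=1+q'$, where $q$ and $q'$ have the form $\sigma+\sigma'g$ with $\sigma,\sigma'$ sums of squares, and one takes $h_1=q^2$.

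In robust optimization, however, the coefficients of $f$ are decision variables, and only Statement 2 is jointly convex in these and the multiplier. One would therefore like to know when $h_1$ can be dropped, and how large $\deg h$ must then be. In one variable the first question is decidable (Augustin [2]). For sum-of-squares certificates with several constraints, Vargas [21] proved that the related question of finite convergence is NP-hard.

A small example shows the obstruction. Let $f=(x^2-1)(x^2-2x+2)$ and $g=x^4-1$. The common roots force $h(1)=1/2$ and $h(-1)=5/2$, while $0\le h\le f/g$ for $|x|>1$. So $h$ would be a bounded polynomial separating two points, which is impossible.

In several variables an unbounded set can carry many bounded polynomials. Plaumann and Scheiderer [17] identify them, under regularity hypotheses, with the regular functions on an open subset of a projective variety. Such functions are sections of multiples of a divisor $L$. We are thus led to two classical questions: to determine $h^0(mL)$ as a function of $m$, which is the Riemann–Roch problem, and to find the points at which all sections of all multiples vanish. On surfaces the first has a simple answer.

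**Theorem 1.** (Zariski [23]; Cutkosky and Srinivas [5]) *Let $L$ be an effective divisor on a smooth complex projective surface. For large $m$, the number $h^0(mL)$ is a polynomial in $m$ plus a periodic function.*

In higher dimension the growth rate can be irrational [4, 5], and the diminished base locus need not be closed [15]. On the positive side, if $L$ is nef and $aL-K_X$ is nef and big for some $a\ge0$, then an explicit multiple of $L$ has no base points [11]. We know of no earlier undecidability result for base loci.

Our main result, Theorem 5, shows that the periodic function of Theorem 1 can be replaced by the counting function of an arbitrary Diophantine equation. This happens for nef and big divisors on smooth rational varieties, whose dimension depends on the degree and the number of unknowns of the equation. The same equation governs a base point, so stable base loci are not computable in a fixed large dimension. Section 5 transfers this to bounded polynomials and to Statement 2. Section 6 gives three further applications. Our divisors are always big and never semiample, so we do not settle the decidability of semiampleness on projective varieties or of the Iitaka dimension.

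Several ingredients are borrowed. Encoding an equation by Euler operators is a known device for linear differential equations [1, 6], and exponents also carry the unknown integers in [3]. Blowing up points of a plane curve to obtain a nef divisor of degree zero on it goes back to Zariski [23]. Projective bundles are a standard source of examples since Cutkosky [4], and Kollár [12] used gluing on reducible varieties to constrain sections. The new step is to realize a linear differential system by a vector bundle on an arrangement of lines, and to lift its sections to a smooth variety.

## 2. Definition of several notions

Put $\mathbf N=\{0,1,\dots\}$ and $|k|=k_1+\dots+k_n$.

**Definition 1.** For $P\in\mathbf Z[k_1,\dots,k_n]$ and $m\ge1$, let
$$\nu_P(m)=\#\{k\in\mathbf N^n:\ |k|<m,\ P(k)=0\}.$$
We call $P$ *solvable* if it has a zero in $\mathbf N^n$. A function is *polynomial in $m$* if it agrees with one polynomial for all $m\ge1$.

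**Definition 2.** For a divisor $L$, let $\operatorname{Bs}|mL|$ be the common zero set of the sections of $mL$. The *stable base locus* is $\mathbf B(L)=\bigcap_{m\ge1}\operatorname{Bs}|mL|$. The divisor is *semiample* if $\mathbf B(L)$ is empty. On a projective variety $X$ it is *nef* if it has nonnegative degree on every curve, and *big* if $h^0(mL)$ grows like $m^{\dim X}$.

Varieties are given to an algorithm by equations over $\mathbf Q$, and divisors by local equations. We write $\mathbf P(\mathcal E)$ for the bundle of one-dimensional quotients, so that sections of $\mathcal O(m)$ are sections of $\operatorname{Sym}^m\mathcal E$. Besides standard algebraic geometry and Tarski's decision procedure, we use three theorems.

**Theorem 2.** (Davis, Putnam, Robinson, Matiyasevich; see [16]) *There are $n$ and $\delta$ such that no algorithm decides whether a given $P\in\mathbf Z[k_1,\dots,k_n]$ of degree at most $\delta$ is solvable.*

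**Theorem 3.** (Kawamata, Viehweg; see [13, Theorem 2.70] or [14, Theorem 9.4.8]) *Let $X$ be a smooth projective variety in characteristic zero, $\Theta$ an effective $\mathbf Q$-divisor such that $(X,\Theta)$ is Kawamata log terminal, and $N$ a divisor such that $N-K_X-\Theta$ is nef and big. Then $H^i(X,N)=0$ for $i>0$.*

**Theorem 4.** (Seshadri [19]) *Every finitely generated projective module over $\mathbf Q[s,t]$ is free.*

## 3. Technical preparations

Fix $n,\delta\ge1$ and $P=\sum_{|\alpha|\le\delta}p_\alpha k^\alpha$. Let
$$R=\mathbf Q[\tau,z_1,\dots,z_n,(u_\alpha)_{|\alpha|\le\delta}],$$
a polynomial ring in $M=1+n+\binom{n+\delta}{n}$ variables, and let $R_m$ be its forms of degree $m$. Put $\theta_i=z_i\,\partial/\partial z_i$, and let $e_i$ be the $i$th unit vector. Consider the following pairs $(D,Z)$, where $D$ is a degree-preserving derivation and $Z$ is a linear subspace.

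* **(R1)** For $|\alpha|<\delta$ and $1\le i\le n$: $\ D=\theta_i-u_\alpha\,\partial/\partial u_{\alpha+e_i}$ and $Z=\{u_\beta=0\text{ for all }\beta\ne\alpha\}$.
* **(R2)** $D=\tau\sum_\alpha p_\alpha\,\partial/\partial u_\alpha$ and $Z=\{u=0\}$.
* **(R3)** $D=\tau\,\partial/\partial\tau-\tau\,\partial/\partial u_0$ and $Z=\{u=0,\ z_1=\dots=z_n=\tau\}$.

Number them $(D_j,Z_j)$ for $j=1,\dots,\ell$. Let $I_j$ be the ideal of $Z_j$, and put
$$B_m=\{y\in R_m:\ D_jy\in I_j\text{ for all }j\}.$$

**Lemma 1. (Encoding)** *Let $m\ge1$.*

*(a) The difference $\dim B_m-\nu_P(m)$ is polynomial in $m$.*

*(b) Every $y\in B_m$ restricts on $\{u=0\}$ to $c\tau^m$ for a constant $c$. Some $y$ has $c\ne0$ if and only if $\nu_P(m)>0$.*

*(c) For every $\alpha$ we have $u_\alpha^2\in B_2$ and $\tau u_\alpha^2\in B_3$.*

*Proof.* For a monomial $w$ in the variables $u_\alpha$, let $y[w]\in\mathbf Q[\tau,z]$ be its coefficient in $y$. Comparing powers of $u_\alpha$ shows that (R1) is equivalent to
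$$\theta_i\,y[1]=0,\qquad \theta_i\,y[u_\alpha^q]=y[u_\alpha^{q-1}u_{\alpha+e_i}]\quad(q\ge1).\tag{1}$$
The first family says that $y[1]=c\tau^m$. The equations with $q=1$ say that $y[u_\alpha]=\theta^\alpha y[u_0]$ for all $|\alpha|\le\delta$.

Condition (R2) then becomes $P(\theta)\,y[u_0]=0$. Since $P(\theta)z^k=P(k)z^k$, this means that $y[u_0]$ is a combination of the $\nu_P(m)$ monomials $\tau^{m-1-|k|}z^k$ with $P(k)=0$. Condition (R3) says that $mc=y[u_0](1,\dots,1)$. Thus the terms of $y$ of degree at most one in $u$ range over a space of dimension $\nu_P(m)$.

For $q\ge2$, the monomials $u_\alpha^{q-1}u_{\alpha+e_i}$ are pairwise distinct, and none is a pure power. Hence (1) prescribes their coefficients and leaves free all other coefficients of degree at least two in $u$. This gives (b) and (c).

The free monomials of degree $m$ are obtained from all monomials by deleting those in $\mathbf Q[\tau,z]$, in the spaces $u_\alpha\mathbf Q[\tau,z]$, and in the spaces $u_\alpha u_{\alpha+e_i}\mathbf Q[\tau,z,u_\alpha]$. These disjoint sets have respectively $\binom{m+n}{n}$, $\binom{m+n-1}{n}$ and $\binom{m+n-1}{n+1}$ elements in degree $m$. This gives (a). □

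We next choose $d=2\ell+1$ lines over $\mathbf Q$ in the plane with coordinates $(s,t)$. Let $\Lambda_0=\{t=0\}$, and for $1\le j\le\ell$ let $\Lambda_j$ and $\Lambda_{\ell+j}$ pass through $o_j=(j,0)$. Choosing the slopes successively, we arrange that no two lines are parallel and that no point other than the $o_j$ lies on three lines.

Let $C\subset\mathbf P^2$ be the union of these lines. We call $\Lambda_1,\dots,\Lambda_\ell$ *twisted* and the other lines *neutral*. The origin $o$ lies only on $\Lambda_0$.

**Lemma 2.** *Let $\mathcal F$ be a vector bundle on $C$ whose restriction to every line is a sum of line bundles of degree at least $d-1$. Then $\mathcal F$ is generated by its sections, and*
$$h^0(C,\mathcal F)=\sum_{i=0}^{d-1}\big(\deg\mathcal F|_{\Lambda_i}+(1-i)\operatorname{rank}\mathcal F\big).$$

*Proof.* Multiplying successively by the equations of the lines gives a filtration of $\mathcal F$ with quotients $\mathcal F|_{\Lambda_i}(-i)$, for $0\le i<d$. Each quotient is generated by its sections and has $H^1=0$. Both properties pass to extensions, and the dimensions add. □

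**Lemma 3. (Realization on lines)** *There is an explicit vector bundle $\mathcal G=\mathcal G_0\oplus\mathcal N$ of rank $r=M+1$ on $C$ with the following properties.*

*(a) On every line, $\mathcal G$ is a sum of line bundles of nonnegative degree. Moreover $\det\mathcal G\cong\mathcal O_C(dr)$ and $\mathcal G_0|_{\Lambda_0}=R_1\otimes\mathcal O$.*

*(b) For $m\ge1$, projection to $\operatorname{Sym}^m\mathcal G_0$ followed by restriction to $\Lambda_0$ maps $H^0(C,\operatorname{Sym}^m\mathcal G)$ onto $B_m$. The dimension of the kernel is polynomial in $m$.*

*Proof.* On a twisted line $\Lambda_j$, let $\varepsilon$ be an affine coordinate vanishing at $o_j$, and let $\infty_j$ be the point at infinity. We define $\mathcal G_0$ inside the sheaf of $R_1$-valued rational functions on $C$ by giving local bases.

* Away from the points $o_j$ and $\infty_j$ with $1\le j\le\ell$, take a constant basis of $R_1$.
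* At $\infty_j$, extend a basis $(\eta)$ of $I_j\cap R_1$ to a basis of $R_1$, and replace each $\eta$ by $\varepsilon^d\eta$.
* At $o_j$, replace each basis vector $x$ by the function equal to $x$ on the two neutral lines and to $x+\varepsilon D_jx$ on $\Lambda_j$.

The bases generate the same module on punctured neighbourhoods, so they define a vector bundle. It is trivial on each neutral line and is a sum of copies of $\mathcal O$ and $\mathcal O(d)$ on each twisted line. Put $\mathcal N=\mathcal O_C(dr)\otimes(\det\mathcal G_0)^{-1}$. This line bundle has degree at least $d$ on every line, and (a) follows.

A section of $\operatorname{Sym}^m\mathcal G_0$ is one constant $y\in R_m$ on all the neutral lines, together with a polynomial $F_j\in R_m[\varepsilon]$ on each twisted line. These data are subject to exactly three conditions:

1. The coefficient in $F_j$ of a monomial of degree $q$ in the $\eta$'s has degree at most $dq$ in $\varepsilon$.
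2. The values agree at each double point of $C$.
3. $F_j\equiv y+\varepsilon D_jy\pmod{\varepsilon^2}$.

To see the third condition, write the section in the basis at $o_j$. Its coefficients are constant on the two neutral lines. The product of the equations of those lines vanishes to order exactly two on $\Lambda_j$. So the coefficients are regular on $C$ at $o_j$ precisely when, on $\Lambda_j$, they agree with these constants modulo $\varepsilon^2$. Finally, $y(x+\varepsilon D_jx)\equiv y+\varepsilon D_jy\pmod{\varepsilon^2}$.

By condition 1, $F_j$ modulo $I_j$ does not depend on $\varepsilon$. Condition 3 then gives $D_jy\in I_j$, so $y\in B_m$.

Conversely, let $y\in B_m$. The line $\Lambda_j$ contains $d-2$ singular points of $C$, namely $o_j$ and $d-3$ double points. Choose $\psi_j\in\mathbf Q[\varepsilon]$ of degree $d-2$ vanishing at these points, with $\psi_j'(0)=1$. Then $F_j=y+\psi_jD_jy$ satisfies all three conditions.

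Now suppose $y=0$. Then $F_j$ lies in the space $W_j$ of elements of $(I_j)_m[\varepsilon]$ satisfying condition 1. The dimension
$$\dim W_j=h^0(\Lambda_j,\operatorname{Sym}^m\mathcal G_0)-\dim(R/I_j)_m$$
is polynomial in $m$. Record the value and derivative of $F_j$ at $o_j$, and its values at the double points. By interpolation this maps $W_j$ onto $(I_j)_m^{\,d-1}$.

Each recorded vector occurs in exactly one of the remaining equations. Either it must vanish, or it must equal a vector recorded on another twisted line $\Lambda_{j'}$. These equations are therefore independent, and their ranks are $\dim(I_j)_m$ and $\dim(I_j+I_{j'})_m$ respectively. The ranks are polynomial in $m$ because the ideals are generated by linear forms.

It remains to use
$$\operatorname{Sym}^m\mathcal G=\operatorname{Sym}^m\mathcal G_0\oplus(\mathcal N\otimes\operatorname{Sym}^{m-1}\mathcal G).$$
By Lemma 2, the number of independent sections of the second summand is polynomial in $m$. This proves (b). □

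For $y\in B_m$, we write $\sigma_y$ for the section of the summand $\operatorname{Sym}^m\mathcal G_0$ constructed in this proof.

**Lemma 4. (Extension to the plane)** *One can compute ternary forms $\varphi_0,\dots,\varphi_r$ of degree $2dr$, without a common complex zero, such that the vector bundle $\mathcal E$ defined by*
$$0\to\mathcal O(-2dr)\xrightarrow{\ \varphi\ }\mathcal O^{r+1}\to\mathcal E(d)\to0\tag{2}$$
*satisfies $\mathcal E|_C\cong\mathcal G$. In particular $\det\mathcal E=\mathcal O(dr)$.*

*Proof.* By Lemma 2, $\mathcal G(d)$ is generated by its sections. Failure of $r+1$ sections to span a given fibre is a condition of codimension two. Since $C$ is a curve, $r+1$ general sections generate $\mathcal G(d)$.

The kernel of $\mathcal O_C^{r+1}\to\mathcal G(d)$ is $\det(\mathcal G(d))^{-1}\cong\mathcal O_C(-2dr)$. It is given by $r+1$ sections of $\mathcal O_C(2dr)$ without a common zero. These lift to ternary forms, since line bundles on $\mathbf P^2$ have $H^1=0$.

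Add general multiples of the equation of $C$ to the lifts. Vanishing at a given point outside $C$ has codimension $r+1>2$, so there is now no common zero. Both choices were made in nonempty Zariski open subsets of affine spaces over $\mathbf Q$. The conditions can be tested by elimination, so enumeration finds suitable choices. □

## 4. Proof of the main theorem

Lemma 3 realizes $B_m$ on a singular curve. We now make the normal bundle of that curve so negative that every section lifts to a smooth variety.

**Theorem 5. (Diophantine Riemann–Roch functions)** *Let $n,\delta\ge1$. From $P\in\mathbf Z[k_1,\dots,k_n]$ of degree at most $\delta$, one can compute a smooth projective rational variety $X$ over $\mathbf Q$ of dimension $3+n+\binom{n+\delta}{n}$, a nef and big divisor $L$, a point $p\in X(\mathbf Q)$, and a polynomial $Q$, such that for every $m\ge1$:*

1. *$h^0(X,mL)=Q(m)+\nu_P(m)$;*
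2. *$p\in\operatorname{Bs}|mL|$ if and only if $\nu_P(m)=0$.*

*Proof.* **The surface.** Put $b=2d(r+1)$ and $a=b+d$. Blow up the point at infinity of each of the $d$ lines $a$ times, always at the point lying on the strict transform of that line. Call the resulting surface $\Sigma$. Only smooth points of $C$ were blown up, so we identify $C$ with its strict transform.

Let $H$ be the total transform of the line at infinity. Let $E$ be the sum of the total transforms of all $ad$ exceptional curves, and put $A=aH-E$. Then
$$C\sim dH-E,\qquad K_\Sigma+C\sim(d-3)H,\qquad A\sim C+bH.\tag{3}$$

The divisor $A$ is effective. Indeed, over each of the $d$ points every total exceptional divisor is bounded by the first one, and the sum of the first ones is bounded by $H$.

Also, $A$ is disjoint from $C$. Take local coordinates $(\chi,\kappa)$ at one of the $d$ points, with line at infinity $\{\chi=0\}$ and $C=\{\kappa=0\}$. The last chart has coordinates $(\chi,\kappa/\chi^a)$. There both $aH$ and $E$ have equation $\chi^a$.

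**The variety.** Pull $\mathcal E$ back to $\Sigma$ and let $\pi:X=\mathbf P(\mathcal E)\to\Sigma$. By (2),
$$X=\{\varphi_0w_0+\dots+\varphi_rw_r=0\}\subset\Sigma\times\mathbf P^r.$$
It is smooth, projective and rational, of dimension $r+1$. Let $\xi$ be the tautological class, so that $\zeta=\xi+dH$ is the hyperplane class of $\mathbf P^r$. We omit $\pi^*$ from the notation and define
$$V=\pi^{-1}(C),\qquad L=\xi+A.$$
Since $A$ misses $C$,
$$H^0(V,mL|_V)=H^0(C,\operatorname{Sym}^m\mathcal G).\tag{4}$$

**Positivity.** For rational $\beta\ge d/b$, relation (3) gives
$$\xi+\beta A\sim_{\mathbf Q}\zeta+(\beta b-d)H+\beta V.\tag{5}$$
The right side has nonnegative degree on every curve not contained in $V$. On a curve in $V$, the left side has the same degree as $\xi$, which is nonnegative by Lemma 3(a). Hence (5) is nef.

The class $\zeta+H$ is big, being the birational pullback of an ample class on a hypersurface of $\mathbf P^2\times\mathbf P^r$. Taking $\beta=1$ in (5) shows that $L$ is nef and big.

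**Vanishing.** The pair $(X,\frac12V)$ is Kawamata log terminal. To check this, blow up the triple points of $C$. The resulting divisor has simple normal crossings. Its coefficients are $\frac12$ on the lines and $\frac32-1=\frac12$ on the new exceptional curves, all less than one. The property passes to $X$ because $\pi$ is smooth.

We have $K_X\sim-r\xi+K_\Sigma+drH$. Using (3) and $b=2d(r+1)$, we get
$$(mL-V)-K_X-\tfrac12V\ \sim_{\mathbf Q}\ (m+r)\xi+\big(m-\tfrac12\big)A+3H.$$
For $m\ge1$,
$$\frac{m-\frac12}{m+r}\ge\frac1{2(r+1)}=\frac db.$$
By (5), the class above is nef, and the term $3H$ makes it big. Theorem 3 yields $H^i(X,mL-V)=0$ for all $i>0$. Therefore
$$0\to H^0(X,mL-V)\to H^0(X,mL)\to H^0(C,\operatorname{Sym}^m\mathcal G)\to0\tag{6}$$
is exact. The dimension of its first term is an Euler characteristic, hence polynomial in $m$.

**Conclusion.** Part 1 follows from (6) and Lemmas 3(b) and 1(a). Since $0\le Q(m)\le h^0(X,mL)$, the degree of $Q$ is at most $r+1$. Thus $Q$ is computed by interpolation from finitely many values of $h^0(X,mL)-\nu_P(m)$.

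Let $p$ be the point over $o$ with $(\tau,z,u)=(1,0,0)$ and zero $\mathcal N$-coordinate. A section of $mL$ with image $y\in B_m$ takes the value $y(1,0,0)$ at $p$. Every $y\in B_m$ occurs, by (6) and Lemma 3(b). Part 2 now follows from Lemma 1(b). □

**Corollary 1.** *There is a dimension in which the following problems are undecidable for nef and big divisors $L$ on smooth projective rational varieties over $\mathbf Q$:*

1. *Does a given rational point belong to $\mathbf B(L)$?*
2. *Does $h^0(mL)$ agree with a given polynomial for all large $m$?*

*In particular, no algorithm produces an $m$ with $\operatorname{Bs}|mL|=\mathbf B(L)$.*

*Proof.* Apply Theorem 5 with $n$ and $\delta$ from Theorem 2. The function $\nu_P$ is nondecreasing, so both questions have a positive answer exactly when $P$ is not solvable. For each fixed $m$, the set $\operatorname{Bs}|mL|$ is computable. □

## 5. Bounded polynomials and the degree of $h$

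All the blow-ups above took place at infinity. The construction can therefore be expressed by one inequality on affine space.

Evaluate the forms $\varphi_i$ in the affine coordinates $(s,t)$. By Theorem 4, the kernel of the row $\varphi(s,t)$ is free. Hence there is a polynomial $(r+1)\times r$ matrix $G(s,t)$, with a polynomial left inverse, whose columns form a basis of that kernel. Enumeration finds such a matrix. It identifies the total space of $\mathcal E^*$ over the affine plane with affine space, in coordinates $v=(s,t,x)$ with $x=(x_1,\dots,x_r)$.

Let $\lambda(s,t)$ be the product of the equations of the $d$ lines, and let $\omega=1+s^2+t^2$. The polynomial $\lambda^2\omega^b$ has finitely many critical values. Rescale $\lambda$ by a rational constant so that $1$ is not one of them. Define
$$g=\omega^d(1-\lambda^2\omega^b)-|Gx|^2,\qquad S=\{v\in\mathbf R^{r+2}:g(v)\ge0\}.\tag{7}$$

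Then $g(0)=1$. The gradient of $g$ does not vanish on $\{g=0\}$: for $x\ne0$ differentiate in $x$, and for $x=0$ use the choice of $\lambda$. This is the multivariate counterpart of the regularity condition in [9].

The point $p$ is a line in the fibre of $\mathcal E^*$ over $o$. Choose a rational point $v_1\notin S$ on this line.

**Theorem 6. (Bounded polynomials)** *A real polynomial $h$ that is bounded on $S$ and satisfies $h(0)\ne h(v_1)$ exists if and only if $P$ is solvable. Every such $h$ satisfies $\nu_P(\deg h)>0$. The necessity and the degree assertion need only boundedness on*
$$S'=\{v:\ \lambda=0,\ |Gx|^2\le\omega^d/2\}\subset S.$$

*Proof.* Dualizing (2) embeds $\mathcal E^*$ in $\mathcal O(d)^{r+1}$. Hence $\omega^{-d}|Gx|^2$ extends to the square of a continuous norm on $\mathcal E^*$ over $\Sigma(\mathbf R)$.

The divisor of $\lambda$ on $\Sigma$ is $C+bH-A$. Locally on $\Sigma(\mathbf R)$, the function $1/\omega$ is a positive unit times the square of an equation of $H$. So $\lambda^2\omega^b$ is a positive unit times the square of the quotient of local equations of $C$ and $A$. As these divisors are disjoint, $\lambda^2\omega^b$ extends to a continuous map $\Sigma(\mathbf R)\to[0,\infty]$ that is infinite exactly on $A$.

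It follows that $S$ lies in the unit ball bundle over a compact subset of $\Sigma(\mathbf R)\setminus A$. Outside $A$, a section of $mL$ is a regular function on $\mathcal E^*$. Thus every section of $mL$ gives a polynomial bounded on $S$ and homogeneous of degree $m$ in $x$. If $P$ is solvable, Theorem 5 supplies one that vanishes at $0$ and not at $v_1$.

Conversely, let $h$ be bounded on $S'$, and let $h_m$ be its part of degree $m$ in $x$. The set $S'$ is preserved when $x$ is scaled by a number in $[0,1]$. Interpolation in that number shows that each $h_m$ is bounded on $S'$.

Over the affine part of $C$, the polynomial $h_m$ is a section of $\operatorname{Sym}^m\mathcal G$. Near the point at infinity of any line, its coefficients in a local basis are bounded rational functions, so they have no pole. Hence $h_m$ defines a global section on $C$, with real coefficients.

If $\nu_P(\deg h)=0$, then Lemmas 3(b) and 1(b) give $h_m(v_1)=0$ for all $m\ge1$. Therefore $h(v_1)=h(0)$. □

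**Theorem 7. (S-lemma with one multiplier)** *From $P$ one can compute rational polynomials $f$ and $g_1$ in $4+n+\binom{n+\delta}{n}$ variables with the following properties.*

1. *$g_1(0)>0$, the gradient of $g_1$ does not vanish on $\{g_1=0\}$, and $f>0$ on $\{g_1\ge0\}$.*
2. *A polynomial $h\ge0$ with $f-hg_1\ge0$ exists if and only if $P$ is solvable.*
3. *Every such $h$ satisfies $\nu_P(\deg h)>0$.*

*Proof.* **Construction.** On $S$ we have $|Gx|^2\le\omega^d$. Using the left inverse of $G$, choose $e\ge0$ such that $|v|^4/\Omega$ is bounded on $S$, where $\Omega=\omega^{d+e}$. Put $g_1=\omega^eg$, so that $g_1\le\Omega$.

Over $\Lambda_0$, the fibre coordinate $\tau$ vanishes at $0$ and not at $v_1$. Choose disjoint closed balls $K_0$ and $K_1$ of rational radius $\rho$, centred at $0$ and $v_1$, such that:

* $K_1$ misses $S$;
* the points of $K_0\cup K_1$ with $\lambda=0$ lie over $\Lambda_0$;
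* among these points, $|\tau|$ is smaller at every point of $K_0$ than at every point of $K_1$.

For rational $0<\epsilon_0\le1$ and $0<\epsilon_1\le\rho^2/2$, put
$$f=(\epsilon_0+|v|^2)\big(|v-v_1|^2-\epsilon_1\big)+(s^2+t^2)\,\Omega/\omega.$$
Then $f>0$ outside $K_1$, which completes part 1. The quotient $f/\Omega$ is bounded on $S$. Outside both balls,
$$f\ge\rho^4/2+(s^2+t^2)\,\Omega/\omega\ge\mu\Omega,\qquad\mu=\min\{1/2,\ \rho^4/2^{d+e+1}\}.\tag{8}$$

On $K_1$, the polynomial $g_1$ is bounded above by a negative constant, and $f\ge-O(\epsilon_1)$ uniformly in $\epsilon_0$. Choose $\epsilon_1$ so small that, for every admissible $\epsilon_0$,
$$f-(\mu/2)g_1\ge0\quad\text{on }K_1.\tag{9}$$
Then choose $\epsilon_0<\epsilon_1/|g_1(v_1)|$. This gives
$$\frac{f(0)}{g_1(0)}\le\epsilon_0|v_1|^2<\frac{\epsilon_1|v_1|^2}{|g_1(v_1)|}\le\frac{f(v_1)}{g_1(v_1)}.\tag{10}$$
All these choices can be made with Tarski's decision procedure.

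**Necessity.** Suppose $h\ge0$ and $f-hg_1\ge0$. On $S'$ we have $g_1\ge\Omega/2$, so $0\le h\le2f/\Omega$ is bounded there. Since $g_1(0)>0>g_1(v_1)$, inequality (10) gives $h(0)<h(v_1)$. Theorem 6 now proves part 3, and hence the solvability of $P$.

**Sufficiency.** Suppose $P$ is solvable. By Lemma 1(b), some $y_*\in B_m$ equals $\tau^m$ on $\{u=0\}$. Let $Y$ be the polynomial map whose components are:

* $\lambda$, $\lambda s$, $\lambda t$ and the entries of $\lambda Gx$;
* lifts, through (6), of the sections $\sigma_y$ for $y=y_*$ and for all $y=u_\alpha^2$ and $y=\tau u_\alpha^2$.

The first group is bounded on $S$ by (7), since $b\ge d$. The second is bounded by the proof of Theorem 6.

We claim that $Y(K_0)$ and $Y(K_1)$ are disjoint. Suppose $Y(v)=Y(v')$ with $v\in K_0$ and $v'\in K_1$. If $\lambda(v)\ne0$, the first group gives $v=v'$, which is impossible. Otherwise both points lie over $\Lambda_0$. If some $u_\alpha$ is nonzero at $v$, then $u_\alpha^2$ and $\tau u_\alpha^2$ give $\tau(v)=\tau(v')$. If $u=0$ at $v$, then also $u=0$ at $v'$, and $y_*$ gives $|\tau(v)|=|\tau(v')|$. Both conclusions contradict the choice of the balls.

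Take a continuous function with values in $[0,\sqrt{3\mu/4}\,]$ that vanishes on $Y(K_0)$ and equals $\sqrt{3\mu/4}$ on $Y(K_1)$. Approximate it uniformly by a polynomial $\Psi$ on the bounded set $Y(S\cup K_0\cup K_1)$. For a sufficiently close approximation, $h=\Psi(Y)^2$ satisfies
$$h\le\mu\ \text{ on }S,\qquad h\le\min_{K_0}f/\Omega\ \text{ on }K_0,\qquad h\ge\mu/2\ \text{ on }K_1.$$
The first two inequalities, together with (8) and $g_1\le\Omega$, give $f-hg_1\ge0$ on $S$. The third gives the same on $K_1$, by (9). At all remaining points $f>0$ and $g_1<0$. □

**Corollary 2.** *In a fixed sufficiently large number of variables, the following problems are undecidable for rational polynomials $g$ with $g(0)>0$ whose gradient does not vanish on $\{g=0\}$:*

1. *Does some polynomial bounded on $\{g\ge0\}$ separate two given rational points?*
2. *Given a rational polynomial $f$ that is positive on $\{g\ge0\}$, does Statement 2 hold?*

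*When Statement 2 holds, the least degree of $h$ has no computable bound in terms of $f$ and $g$.*

*Proof.* Combine Theorems 2, 6 and 7. A computable degree bound would reduce Statement 2 to Tarski's decision procedure. □

**Remark 1.** Statement 3 holds for every pair in Theorem 7. The undecidability thus comes entirely from requiring $h_1=1$. It also needs an unbounded feasible set. If $\{g\ge0\}$ is compact and $f>0$ on it, Statement 2 holds by Schmüdgen's theorem [18].

## 6. Examples of applications

We first record that $\operatorname{Bs}|2L|$ has codimension at least two in $X$. By (5), $L-V$ has no base points, so $\operatorname{Bs}|2L|\subset V$. A lift of $\sigma_{u_0^2}$ vanishes identically on no component of $V$, because every line of $C$ meets $\Lambda_0$.

**Example 1 (Fixed components).** *It is undecidable whether some positive multiple of a given nef and big divisor on a smooth projective rational variety has no fixed component.*

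Blow up $p$ and pull back $L$. For even $m$, the only possible fixed component of $|mL|$ is the exceptional divisor. For any $m$, that divisor is fixed exactly when $\nu_P(m)=0$.

**Example 2 (Semiampleness on open varieties).** *It is undecidable whether a given divisor on a smooth quasi-projective variety is semiample.*

Let $V^\circ$ be the open subset of $V$ lying over $\Lambda_0\setminus\operatorname{Sing}C$ on which $\tau\ne0$. Remove from $X$ the closed set $\operatorname{Bs}|2L|\setminus V^\circ$. Its codimension is at least two, so the sections of $mL$ do not change, and $p$ remains.

If $P$ is not solvable, then $p$ is a base point of every multiple. If $P$ is solvable, note that $u=0$ on $\operatorname{Bs}|2L|\cap V^\circ$ by Lemma 1(c). A lift of $\sigma_{y_*}$ has no zero on this set, so $L$ becomes semiample.

**Example 3 (Separating invariants).** For an algebraic group acting on an affine variety, finitely many invariants separate all the points that invariants can separate. For reductive groups such a set can be computed [7]. *For a given parabolic subgroup of a general linear group acting on a given smooth affine variety, it is undecidable whether the invariants separate two given rational points.*

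Embed $X$ in $\mathbf P^{N-1}$, and let $\Gamma\subset\mathrm{GL}_N$ be the stabilizer of $[e_1]$. The smooth affine variety
$$T=\{\gamma\in\mathrm{GL}_N:\gamma[e_1]\in X\}$$
is a principal $\Gamma$-bundle over $X$. The total space of the pullback of $\mathcal O(-L)$ to $T$ is smooth and affine. Its ring of $\Gamma$-invariants is $\bigoplus_{m\ge0}H^0(X,mL)$. Over a rational point above $p$, these invariants separate a nonzero vector from the zero vector exactly when $p\notin\mathbf B(L)$.

## 7. A numerical illustration

Take $n=\delta=2$. Then $M=9$, $\ell=8$, $d=17$ and $r=10$. The variety $X$ has dimension $11$, and Theorem 7 uses $12$ variables.

Let $P=k_1^2-2k_2^2-1$. The zero $k=(3,2)$ gives the element
$$y=\tfrac16\tau^6+z_1^3z_2^2\,\big(u_{00}+3u_{10}+2u_{01}+9u_{20}+6u_{11}+4u_{02}\big)\in B_6.$$
Condition (R2) is the identity $9-2\cdot4-1=0$, and (R3) is $\tau^6-\tau\cdot\tau^5=0$.

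The zeros of $P$ in $\mathbf N^2$ are $(1,0),(3,2),(17,12),(99,70),\dots$. Hence $h^0(mL)-Q(m)$ increases by one at $m=2,6,30,170,\dots$, and
$$h^0(X,mL)=Q(m)+\frac{\log m}{\log(3+2\sqrt2)}+O(1).$$

Now let $P=k_1^2-61(k_2+1)^2-1$. Its least zero is $(1766319049,\ 226153979)$. The point $p$ is therefore a base point of $|mL|$ exactly for
$$m<1992473029.$$
The corresponding pair $(f,g_1)$ satisfies Statement 2, but every multiplier $h$ has degree at least $1992473029$.

## 8. Conclusions

One vector bundle on an arrangement of lines carries the Diophantine equation. Its projectivization gives the results on linear series, and its unit ball bundle gives those on the S-lemma.

Three questions remain. The first is the least dimension in which these problems become undecidable; the dimension obtained from Theorem 2 is very large. The second is whether semiampleness or the Iitaka dimension is decidable on smooth projective varieties. Theorem 5 does not reach either, since $L$ is big and always has base points over $\Lambda_0$, where $u$, $\tau$ and the $\mathcal N$-coordinate vanish. The third is whether one can decide if a full-dimensional set $\{g\ge0\}$ carries any nonconstant bounded polynomial. Our sets always carry $\lambda$. Examples with complicated rings of bounded polynomials, such as those in [8], may be relevant here.
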